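\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ept}{\mathbb{E}}

\title{Short Proofs for Distributed Matrix Tiling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed linear algebra program must decide how to split each matrix
among its machines, and different operations prefer different splits.
Banerjee, Ding and Reeser modeled this choice as hypergraph labeling and
showed that sufficiently dense random instances can be approximated within a
constant factor. We derive their theorem from one application of Markov's
inequality, for an arbitrary hypergraph and for all labelings at once. We also
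obtain both of their NP-completeness theorems from a single program. Finally,
we give a greedy algorithm that needs no density assumption when each edge has
few feasible labelings.
\end{abstract}

\tableofcontents

\section{Introduction}

A matrix that does not fit on one machine is cut into pieces, for instance by
rows or by columns. An operation is cheap when its operands are cut in the way
its implementation expects. Otherwise data has to move.

Informally, the tiling problem asks for the cuts that cause the least movement
over a whole program. As an example, consider the sums $A+B^T$, $B+C^T$ and
$A+C^T$. Each wants one of its two matrices cut by rows and the other by
columns, so at least one of the three must pay.

Banerjee, Ding and Reeser \cite{bdr} showed that this problem is hard in the
worst case and easy to approximate on random instances. We take the latter
result, their Theorem~6, as the main theorem. Their proof analyzes a random
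labeling with one Chernoff bound, and the optimum with a truncation followed by
a second Chernoff bound. In section~4 we replace all of this with an estimate
of one expectation. No algorithm is analyzed, because every labeling turns out
to be good enough. As in \cite{bdr}, the number of expressions must be at least
a suitable constant times the number of matrices (see
Remark~\ref{rem:density}). Section~5 removes this assumption for a range of
parameters. Sections~3 and~6 reprove the two NP-completeness theorems of
\cite{bdr}. No proof below uses a result of that paper.

\subsection{Problem Formulation}

We follow the model of \cite{bdr}. We outline it here, and each later section
fixes the details it needs.

\subsubsection{Tilings and Operations}

A \emph{program} is a sequence of expressions, each computing a new matrix from
inputs and earlier results. A \emph{tiling} gives every matrix one of $\tau$
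types, such as row, column or block. Each expression accepts certain
combinations of types for its matrices.

\subsubsection{Cost Model}

An expression is free if it receives a combination that it accepts. Otherwise
it is charged either one unit (section~3) or one unit for each matrix that has
to be retiled (sections~4 and~5). The goal is to minimize the total charge.

\section{Related Work}

The closest work is \cite{bdr}, which contains the only proof of the main
theorem that we know of. In \cite{cghs} the authors bound the optimum of dense
random MAX SAT by the first moment method, estimating a binomial tail and
summing over all assignments. Section~4 is also a first moment argument, and
its exponential weight is the device behind Chernoff's bound \cite{chernoff}.
Neither idea is ours. The simplification lies in seeing that one crude moment,
set against the trivial upper bound on the cost, proves the whole theorem.

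In \cite{akkkms} the authors show that many random constraint problems are
unsatisfiable because of \emph{flawed} variables, whose values are all excluded
locally. Section~5 combines this idea with the classical maximal matching
approximation for vertex cover, due to Gavril and Yannakakis.

NP-completeness of a tiling problem already appears in \cite{spartan}. In
\cite[Theorem~3]{ejkp} the authors use one operator per edge of a graph to
reduce odd cycle transversal to layout selection, which has a different cost
function. The program in section~3 has the same shape, and it can also be
extracted by composing the two reductions in \cite[Theorem~2]{bdr}. We claim no
novelty for it, apart from its second use in section~6. The argument there is
the known correspondence between pathwidth and gate matrix layout
\cite{mohring}.

\section{A Cut Model and Hardness}

In this section we encode a graph as a program in such a way that tilings of
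the inputs are cuts of the graph.

\subsection{The Binary Tiling Problem}

In $\mathsf{BTP}_{T,+}$ there are two types, row and column, and transposition
exchanges them. An expression assigns to a new matrix either one operand or the
sum of two, and operands may be transposed. It costs $0$ if the result and the
operands, after transposition, all have the same type. It costs $1$ otherwise.
The question is whether some tiling has total cost at most a given integer.

Let $G$ be a simple graph with ordered vertices. The program $\mathcal P(G)$
has a square input matrix $A_v$ for each vertex $v$, and for each edge $uv$
with $u<v$ it has the expression
\[
  B_{uv}=\mathsf{sum}(A_u,A_v^T).
\]

\begin{theorem}[{\cite[Theorem~2]{bdr}}]\label{thm:btp}
$\mathsf{BTP}_{T,+}$ is NP-complete.
\end{theorem}

\begin{proof}
A tiling is a certificate, so the problem is in NP. A tiling of the inputs of
$\mathcal P(G)$ is a bipartition of the vertices of $G$. If $uv$ is cut, then
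$A_u$ and $A_v^T$ have the same type. The matrix $B_{uv}$ occurs nowhere else,
so it can take that type at cost $0$. If $uv$ is not cut, the two types differ
and the cost is $1$ whatever type $B_{uv}$ takes. Hence the optimum is
$|E(G)|-\operatorname{maxcut}(G)$. Deciding whether a simple graph has a cut of
at least a given size is NP-complete \cite{gjs}.
\end{proof}

The proof is unchanged if each mismatched operand is charged separately. It
also preserves approximation ratios for Min-UnCut, the problem of minimizing
the number of uncut edges. The preprint \cite{uncut} states that approximating
Min-UnCut on simple unweighted graphs within any constant factor is NP-hard.
Granting that result, the same is true of $\mathsf{BTP}_{T,+}$.

\section{Hypergraph Labeling with Random Constraints}

In this section we prove the main theorem. Fix integers $k,\tau\ge2$ and
$1\le s\le\tau^k$. Let $H(V,E)$ be a $k$-uniform hypergraph with $n$ vertices
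(the matrices) and $m$ edges (the expressions). Each edge $e$ has a set
$L(e)\subseteq[\tau]^e$ of $s$ \emph{feasible} labelings. For $X\in[\tau]^V$,
let $Z_e(X)$ be the Hamming distance from $X|_e$ to the nearest member of
$L(e)$. The cost of $X$ and the optimum are
\[
  C(X)=\sum_{e\in E}Z_e(X),\qquad C^*=\min_X C(X).
\]
We say that $X$ has \emph{ratio} at most $r$ if $C(X)\le rC^*$.

The sets $L(e)$ are chosen independently and uniformly among the $s$-subsets of
$[\tau]^e$. In \cite{bdr} the hypergraph is random too: $H_{m,n,k}$ has a
uniformly chosen set of $m$ edges. Our theorems hold for every fixed $H$, so
they hold for $H_{m,n,k}$ by conditioning. If $s=\tau^k$, every labeling has
cost $0$ and is optimal. We therefore assume that
\[
  q=1-s/\tau^k>0 .
\]

\begin{lemma}\label{lem:moment}
$\ept\big[2^{-C^*}\big]\le\tau^n\,2^{-qm/2}$.
\end{lemma}

\begin{proof}
Fix $X$. The variables $Z_e(X)$, $e\in E$, are independent, because each
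depends only on its own set $L(e)$. Each is $0$ with probability $1-q$ and is
at least $1$ otherwise. Thus $\ept[2^{-Z_e(X)}]\le1-q/2\le2^{-q/2}$, and
\[
  \ept\big[2^{-C^*}\big]\le\sum_X\ept\big[2^{-C(X)}\big]
  =\sum_X\prod_{e\in E}\ept\big[2^{-Z_e(X)}\big]\le\tau^n\,2^{-qm/2}.
  \qedhere
\]
\end{proof}

The main theorem follows at once.

\begin{theorem}[{cf.\ \cite[Theorem~6]{bdr}}]\label{thm:main}
Suppose $m\ge(8/q)\,n\log_2\tau$. With probability at least $1-\tau^{-n}$,
every labeling has ratio at most $4k/q$. In particular, with high probability
the uniformly random labeling achieves a ratio that depends only on $k,s,\tau$.
\end{theorem}

\begin{proof}
By Markov's inequality and Lemma~\ref{lem:moment},
\[
  \pr[C^*\le qm/4]\le2^{qm/4}\,\ept\big[2^{-C^*}\big]
  \le\tau^n\,2^{-qm/4}\le\tau^{-n}.
\]
Outside this event, every $X$ satisfies $C(X)\le km\le(4k/q)\,C^*$.
\end{proof}

The next two remarks are not part of the proof. They check that nothing has
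been lost, either in the constants or in the hypothesis on $m$.

\begin{remark}[Constants]\label{rem:constants}
Write $Z$ for $Z_e(X)$, whose distribution does not depend on $e$ or $X$. Put
$\mu=\pr[Z=k]$ and $\rho=\ept[Z]/k$. For $\delta,\varepsilon\in(0,1)$, the proof
in \cite{bdr} ends with the ratio and the failure term
\begin{equation}\label{eq:old}
  \frac{(1+\delta)(1-1/\tau)}{(1-\varepsilon)\mu}
  \qquad\text{and}\qquad
  \tau^n\exp(-\varepsilon^2\mu m/2).
\end{equation}
To match these, replace the base $2$ above by $\exp(\varepsilon/k)$. For
$z\in[0,1]$ we have $\exp(-\varepsilon z)\le1-(\varepsilon-\varepsilon^2/2)z$.
Taking $z=Z/k$, the lemma becomes
$\ept[\exp(-\varepsilon C^*/k)]\le
\tau^n\exp(-(\varepsilon-\varepsilon^2/2)\rho m)$, and Markov's inequality gives
\[
  \pr[C^*\le(1-\varepsilon)\rho km]\le\tau^n\exp(-\varepsilon^2\rho m/2).
\]
Outside this event every labeling has ratio at most $1/((1-\varepsilon)\rho)$.

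Both bounds improve on \eqref{eq:old}, because $\mu\le(1-1/\tau)\rho$. To see
this, take distinct $u,v\in e$, and let $D_u$ be the event that all members of
$L(e)$ disagree with $X$ at $u$. Since $Z\ge\sum_{w\in e}\mathbf 1_{D_w}$,
symmetry gives $\pr[D_u]\le\rho$. Given $D_u$, a random member of $L(e)$ has a
uniform label at $v$, so it disagrees with $X$ there with probability
$1-1/\tau$. The event $Z=k$ requires both $D_u$ and this disagreement.

In \cite{bdr}, $\mu$ is evaluated as $(1-1/\tau)^{ks}$. This is its value when
the feasible labelings are drawn with replacement, and the comparison above is
valid in that model too. For $s$-subsets, $\mu$ vanishes as soon as
$s>(\tau-1)^k$, while Theorem~\ref{thm:main} still applies. We also avoid the
step in \cite[Lemma~5]{bdr} that treats the costs of different labelings as
independent, which in general they are not.
\end{remark}

\begin{remark}[Density]\label{rem:density}
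The hypothesis on $m$ appears in \cite{bdr} as $m=\Omega(n)$, in the lemmas
leading to their theorem. The implied constant has to be large, since the
failure term in \eqref{eq:old} is below $1$ only if
$m>2n\ln\tau/(\varepsilon^2\mu)$. Remark~\ref{rem:constants} covers that whole
range.

Without such a hypothesis the claim about the random labeling is false. Take
$H_{m,n,k}$ with $m=\lfloor cn\rfloor$. Two of its edges meet with probability
at most $k^2/n$, and the edges that meet no other edge can all be satisfied.
Hence $\ept[C^*]\le k^3cm$, and $C^*\le2k^3cm$ with probability at least $1/2$.
A labeling chosen independently of $L$ violates at least $qm/2$ edges with high
probability. With probability at least $1/2-o(1)$ its ratio is therefore at
least $q/(4k^3c)$, which is unbounded as $c\to0$.
\end{remark}

\section{A Greedy Pairing Algorithm}

On sparse instances an algorithm has to read the constraints. We give one that
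works at every density when $s$ is not too large. Its analysis does not sum
over labelings.

\begin{enumerate}
\item While two unpaired edges share a vertex, pair them, without looking at
$L$. Let $M$ be the number of pairs and $U$ the set of vertices in paired
edges. The unpaired edges are now pairwise disjoint.
\item If $M\le\ln n$, try every labeling of $U$. Complete it optimally on each
unpaired edge separately, and return the best result.
\item If $M>\ln n$, give each unpaired edge one of its feasible labelings.
\end{enumerate}
In both cases, any vertex left unlabeled receives an arbitrary label.

\begin{theorem}\label{thm:greedy}
Suppose $s\le\lfloor\tau/2\rfloor\,\tau^{k-1}$. For every $k$-uniform $H$, with
probability $1-O(1/\log n)$ the algorithm achieves a ratio that depends only on
$k,s,\tau$.
\end{theorem}

\begin{proof}
Step~2 returns an optimum, because the labels on $U$ determine the cost of the
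paired edges and the other edges are disjoint. So assume $M>\ln n$. Only paired
edges are charged in step~3, and the cost is at most $2kM$.

For each pair $(e,f)$ fix a vertex $v\in e\cap f$. Call the pair
\emph{conflicting} if all members of $L(e)$ give $v$ a label at most
$\lfloor\tau/2\rfloor$, and all members of $L(f)$ give it a label greater than
$\lfloor\tau/2\rfloor$. The bound on $s$ makes this possible, so it happens
with a probability $p=p(k,s,\tau)>0$. No labeling satisfies both edges of a
conflicting pair. Distinct pairs share no edge, so the number $N$ of
conflicting pairs is binomial with parameters $M,p$, and $C^*\ge N$. By
Chebyshev's inequality,
\[
  \pr[N\le pM/2]\le\frac{4}{pM}\le\frac{4}{p\ln n}.
\]
Outside this event the ratio is at most $4k/p$.
\end{proof}

We make no claim for sparse instances with larger $s$. For $\tau=2$ and
$s=2^k-1$ these are random $k$-SAT formulas, and any finite ratio requires
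finding a satisfying assignment whenever there is one.

\subsection{Running Time Analysis}

Step~1 inspects $O(m^2)$ pairs of edges. In step~2 we have $|U|\le2k\ln n$, so
at most $n^{2k\ln\tau}$ labelings are tried. Each is completed in $O(n+m)$ time,
which also bounds step~3. The algorithm is thus deterministic, and it is
polynomial for fixed $k$ and $\tau$.

\section{Memory Occupancy as Pathwidth}

We end by returning to the program $\mathcal P(G)$. The expressions of a
program may be run in any order in which every result is computed before it is
used. A matrix is \emph{live} from the first expression containing it through
the last. Matrices in a designated output set $O$, which may be empty, stay
live until the end. The \emph{load} of an order is the largest number of
matrices live at one expression. The memory occupancy problem $\mathsf{MOP}$
asks whether some order has load at most a given integer.

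A \emph{path decomposition} of $G$ is a sequence of vertex sets, called bags,
such that every edge lies in a bag and each vertex occupies a nonempty run of
consecutive bags. The \emph{pathwidth} $\operatorname{pw}(G)$ is the least $w$
for which there is a path decomposition with all bags of size at most $w+1$.
Given $G$ and $w$, deciding whether $\operatorname{pw}(G)\le w$ is NP-complete
\cite{acp}. We may assume that $G$ has an edge and has no isolated vertex.

\begin{theorem}[{\cite[Theorem~7]{bdr}}]
$\mathsf{MOP}$ is NP-complete.
\end{theorem}

\begin{proof}
An order is a certificate. For hardness we show that the least load of
$\mathcal P(G)$, with $O=\emptyset$, is $\operatorname{pw}(G)+2$. Every order of
the edges is allowed, and exactly one matrix $B_{uv}$ is live at each step.

In any order, the sets $\{v: A_v\text{ is live at step }i\}$ form a path
decomposition. So the load is at least $\operatorname{pw}(G)+2$.

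Conversely, take an optimal path decomposition, assign each edge to a bag
containing it, and run the edges in the order of their bags. If $A_v$ is live
at an edge $f$, then $v$ lies in a bag no later than that of $f$ and in a bag
no earlier. Hence $v$ lies in the bag of $f$, and the load is at most
$\operatorname{pw}(G)+2$.
\end{proof}

\begin{remark}
The reduction in \cite{bdr} uses expressions with unboundedly many operands.
Here every expression is a sum of two input matrices.
\end{remark}

\end{document}
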